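# A Sharp Worst-Case Horizon for Mean-field Equilibria in Electricity Markets with Finitely Many Prosumers

Claude

*Autonomous unpublished manuscript*

## Abstract

Prosumers who operate batteries against locational marginal prices (LMPs) can be modeled as a mean-field game. Feng and Liu showed that this game has a mean-field equilibrium (MFE) that repeats every day, and asked whether finite markets converge to it. We answer this question for exact Markov–Nash equilibria, in which actions depend on time and on the agent's own state. We assume positive LMPs and a constraint qualification.

With $I$ agents per type and discount factor $\beta$, an equilibrium started from an MFE stays close to it for $(1-o(1))\log I/\log(1/\beta)$ periods. This horizon is optimal in the worst case, including its leading constant. For every $\beta$, every $\delta>0$ and every even number of periods per day, we construct a market with a unique MFE that all such equilibria, for large $I$, leave permanently within $1+\delta$ times the horizon. Deciding whether a large market approaches its unique MFE from a given initial state is PSPACE-hard. In contrast, an equilibrium started from an MFE stays within $O(I^{-1/2})$ of it forever if no line is ever congested, or if the network is radial and the weather is deterministic. Neither half of the last condition suffices alone.

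## 1 Introduction

One home battery has almost no effect on wholesale prices, but many batteries together can reshape the daily price curve. Feng and Liu (2025) model this interaction as a discounted mean-field game on a DC transmission network. They prove that a daily periodic MFE exists and that its policy is an approximate equilibrium for large populations. The first open question in their conclusion is whether the finite system converges to the MFE. The question matters because an MFE is read as a long-run forecast, whereas a bound on discounted payoffs says little about distant periods.

We study exact equilibria of their finite game, in their class of Markov policies. Throughout, LMPs are positive and the dispatch satisfies a constraint qualification (Assumption 1). With $I$ agents of each type, put
$$T_I=\frac{\log I}{\log(1/\beta)}.$$

We make three contributions. First, we show that $T_I$ is the exact worst-case horizon of the mean-field forecast. Every equilibrium started from an MFE tracks it until $(1-\delta)T_I$. For any discount factor, battery parameters and even day length, we construct a market whose equilibria stay a fixed distance from its unique MFE at all times after $(1+\delta)T_I$. Second, for any fixed rational choice of these parameters, we prove that deciding long-run convergence from a given initial state is PSPACE-hard, even when the MFE is unique and known. Third, we prove convergence uniformly in time for uncongested networks and for radial networks with deterministic weather. Our counterexample can be built on a meshed network with deterministic weather, or on a star with random weather.

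These are worst-case results, and the examples use steep segments in the supply curves. They concern equilibrium play and make no claim about Feng and Liu's learning heuristic.

Section 2 discusses earlier work. Sections 3 and 4 describe the market and the prosumers. Section 5 states the main results, Section 6 presents the construction, and Section 7 concludes. All proofs are in Appendix A.

## 2 Literature Review

One line of research asks whether mean-field policies are approximate equilibria of finite games. Examples are Saldi et al. (2018) and, for storage, Alasseur et al. (2020). The closest lower bounds are those of Yardim et al. (2024), where a population following the mean-field policy leaves the predicted distribution in logarithmic time. Their examples rely on transitions that depend on the population. Here transitions are deterministic and individual, prices are monotone in demand, and agents play an exact equilibrium.

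A second line proves convergence of equilibria. Our Proposition 1 adapts the monotonicity argument of Lasry and Lions (2007); see Cirant et al. (2025) for recent finite-horizon estimates. Redaelli (2026) obtains uniform-in-time estimates for displacement monotone linear-quadratic games. Höfer (2026) proves that equilibria of discounted potential games on the torus converge in time whenever the stationary equilibrium is unique. The storage game also has a potential, namely the dispatch cost. However, it runs in discrete time and couples agents through their actions, and we show that uniqueness does not give long-run convergence in it.

The source of instability is familiar from optimal growth theory. Convex discounted programs can have cycles (Benhabib and Nishimura 1985), arbitrary smooth dynamics under heavy discounting (Boldrin and Montrucchio 1986), and chaos under light discounting (Nishimura and Yano 1995). The critical growth rate $\beta^{-1/2}$ reflects the pairing of characteristic roots in Levhari and Liviatan (1972). That literature is free to choose the technology. We must keep the given battery model, use a DC network with quadratic generators, preserve uniqueness of the MFE, and control every equilibrium of the finite game.

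Our hardness proof also borrows two ideas. Saturated linear maps can compute (Siegelmann and Sontag 1995), and robust simulation can make long-run behavior PSPACE-hard (Papadimitriou and Vishnoi 2016).

## 3 Wholesale Market Clearing

Time is $t=0,1,\ldots$, and a day has $H$ periods, called hours. Given nodal demands $B$, the system operator solves
$$\min_g\sum_n\Gamma_n(g_n)\quad\text{s.t.}\quad \sum_n g_n\ge\sum_nB_n,\quad \Big|\sum_n\mathrm{PTDF}_{l,n}(g_n-B_n)\Big|\le\widehat F_l,\quad 0\le g_n\le\widehat G_n .$$
Each $\Gamma_n$ is a strongly convex quadratic, and the power transfer distribution factors are those of a connected DC network. The LMP vector $P(B)$ is the gradient of the optimal cost.

There are finitely many types $\theta$. Each has a bus, an aggregate size $C_\theta$ and $I$ agents. Agent $i$ of type $\theta$ bids the quantity
$$\frac{C_\theta}{I}\big(\omega_t^\theta+\zeta_{i,t}+v(a_{i,t})\big),$$
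and $B_t$ sums the bids at each bus. The battery term $v(a)$ is defined in Section 4 and is zero for types without batteries. The weather $\omega_t$ is common to all agents. The noises $\zeta_{i,t}$ have mean zero, are independent across agents and of the weather, and are identically distributed within a type. All these variables are bounded, and their laws are $H$-periodic.

**Assumption 1.** Consider any hour, any weather in its support, and any values of the type averages of $\zeta$ and $v(a)$ in the convex hulls of their ranges. At the resulting demand, dispatch is feasible, the linear independence constraint qualification (LICQ) holds at the optimum, and all LMPs are positive.

For fixed weather these demands form a box. The argument of Feng and Liu's Proposition 1, based on Mangasarian and Shiau (1987), makes $P$ Lipschitz on these boxes with a common constant. By compactness, prices are bounded above and away from zero. The map $P$ is monotone because the optimal cost is convex.

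**Remark 1.** Feng and Liu state LICQ at every feasible dispatch for every feasible demand. Taken literally, this fails at $g=B=\widehat G$, so we use the version their proof needs. Their proof of policy uniqueness also uses positive prices.

## 4 A Prosumer's Storage Problem

*State and action.* The state of charge is $e_t\in[0,1]$, and the action is $a_t=e_{t+1}-e_t$.

*Energy bid.* The energy drawn per unit of capacity is
$$v(a)=\begin{cases}(\alpha_0+\alpha_da)\,a,&a<0,\\ a/(\alpha_0-\alpha_ca),&a\ge0,\end{cases}\qquad 0<\alpha_c,\alpha_d<\alpha_0<1 .$$
This function is Lipschitz and strongly convex, with some modulus $\mu>0$. Its one-sided derivatives are written $v'_\pm$.

*Optimal schedule.* Given $e_0$, $\beta\in(0,1)$ and bounded positive prices $p_t$, a price taker minimizes $\sum_t\beta^tp_tv(a_t)$. The minimizer exists by compactness and is unique by strict convexity.

**Lemma 1.** Fix $0<p_{\min}\le p_{\max}$. There are constants $W$ and $L$ such that optimal schedules $a,a'$ for any price sequences $p,p'$ in $[p_{\min},p_{\max}]$ satisfy the following.

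(a) For every $t$, we have $v'_+(a_t)\ge0$, and one of $e_{t+1},\ldots,e_{t+W}$ is zero.

(b) If $t\ge W$ or $e_0=e_0'$, then
$$a_t-a_t'\le L\Big(\sup_{j\ge\max(0,t-W)}\log\frac{p_j}{p_j'}-\log\frac{p_t}{p_t'}\Big).$$

The proof is in Appendix A.1.

## 5 Finite-agent Games and the Mean-field Limit

### 5.1 Equilibria: Definitions and Existence

Let $\bar P_t(b)$ be the weather-averaged LMP vector when batteries draw $b$ at the buses and individual noise is absent.

**Definition 1.** An MFE consists of an initial state distribution for each type and $H$-periodic prices $p_t^*$ with the following property. When all agents follow their optimal schedules for $p^*$, the state distributions are $H$-periodic, and the mean battery demands $b_t^*$ satisfy $p_t^*=\bar P_t(b_t^*)$.

This is Feng and Liu's definition, expressed through schedules. In the finite game, initial states are independent of each other and of the net loads. We say that the game *starts from an MFE* if they have that MFE's distributions.

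**Definition 2.** A Markov policy chooses a possibly randomized action from the time and the agent's own state. In a Markov–Nash equilibrium, each agent's policy minimizes its expected discounted payment among Markov policies, taking its own price impact into account.

For such an equilibrium, let $b_t$ be the expected battery demands and $p_t=\mathbb E P(B_t)$. We measure its distance from an MFE by
$$\Delta_t=\|b_t-b_t^*\|+\|p_t-p_t^*\| .$$
Norms are maximum norms. Constants in $O(\cdot)$ may depend on the market and the MFE, but not on $I$, $t$ or the finite-game equilibrium.

**Lemma 2.** Under Assumption 1, Markov–Nash equilibria exist, and each satisfies $\|p_t-\bar P_t(b_t)\|=O(I^{-1/2})$. For large $I$, almost every schedule played by an agent at bus $n$ is the price-taking optimum for some prices $\tilde p$ with $\sup_t|\tilde p_t-p_{n,t}|=O(1/I)$.

The proof is in Appendix A.2.

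### 5.2 The Tracking Horizon

**Proposition 1 (Tracking).** Under Assumption 1, every Markov–Nash equilibrium started from an MFE satisfies
$$\Delta_t=O(\beta^{-t/2}I^{-1/2}).$$
In particular, $\Delta_t=O(I^{-\delta/2})$ for $t\le(1-\delta)T_I$.

Our main result is that this horizon cannot be extended.

**Proposition 2 (Permanent departure).** Fix any $\beta\in(0,1)$, any battery parameters, any even $H$ and any $\delta>0$. There are a market satisfying Assumption 1 and a constant $\underline\Delta>0$ such that:

1. The market has exactly one MFE.
2. For all large $I$, every Markov–Nash equilibrium started from that MFE satisfies
$$\Delta_t\ge\underline\Delta\qquad\text{for every }t\ge(1+\delta)T_I .$$

The market can be chosen meshed with deterministic weather. It can also be chosen to be a star with random weather.

The proofs are in Appendices A.3 and A.6. After the departure, one fleet's purchase in each hour lies above its MFE value on one day and below it on the next. Thus $\Delta_t\to0$ as $I\to\infty$ for each fixed $t$, but the large-population and long-run limits do not commute. This is consistent with Feng and Liu's approximate equilibrium result, since periods after $T_I$ have total discount weight $O(1/I)$.

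### 5.3 Long-run Convergence

One might hope for an efficient test that identifies the markets that converge. No general test exists unless $\mathrm P=\mathrm{PSPACE}$.

**Proposition 3 (Hardness).** Fix a rational $\beta\in(0,1)$, rational battery parameters and an even $H$. Suppose we are given a market with deterministic weather that satisfies Assumption 1, its unique MFE, and an initial state for each type. It is PSPACE-hard to distinguish between two cases:

1. For all large $I$, every Markov–Nash equilibrium has $\limsup_t\Delta_t=O(I^{-1/2})$.
2. For some $\underline\Delta>0$ and all large $I$, every Markov–Nash equilibrium has $\limsup_t\Delta_t\ge\underline\Delta$.

There are, however, simple sufficient conditions.

**Proposition 4 (Uniform convergence).** Let Assumption 1 hold and fix an MFE. Suppose that either (i) no line is congested at any demand covered by Assumption 1, or (ii) the network is a tree and the weather is deterministic. Then every Markov–Nash equilibrium, from any initial states, has $\limsup_t\Delta_t=O(I^{-1/2})$. If it starts from the MFE, then $\sup_t\Delta_t=O(I^{-1/2})$.

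The proofs are in Appendices A.7 and A.8.

## 6 Constructing the Examples: A Market That Runs a Recursion

Let $\sigma$ clip each coordinate to $[-1,1]$. Fix an even $H$ and $\lambda\in(1,\beta^{-1/2})$. Let $A_t$ be an $H$-periodic sequence of $k\times k$ matrices whose absolute row and column sums are at most $\lambda$. Write $A_t=A_t^+-A_t^-$ for the decomposition into positive and negative parts. We build a market whose equilibria approximately follow $X_t=\sigma(A_tX_{t-1})$.

In this section and its proofs, $K$ denotes constants that depend only on $\beta$, $H$, $\lambda$ and the battery parameters. We fix a large constant $\Pi$ of this kind and then take $C$ large.

*Fleets.* There are an even group and an odd group. Each has $k$ main fleets and $k$ auxiliary fleets, all with capacity $C$ and zero net load. In period $t$, the group with the parity of $t$ is called buying, and the other is called selling.

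Put $c(u)=v(u)$, $d(u)=-v(-u)$, $c_1=c'(1/4)$ and $d_1=d'(1/4)>0$. The *reference schedule* charges from $0$ to $1/4$ when buying and empties when selling. Its bids are $Cc(1/4)$ and $-Cd(1/4)$. We write deviations from these bids as $c_1X$ for the buying main fleets, $c_1\hat X$ for the buying auxiliary fleets, and $-d_1Y$ for the selling main fleets.

*Prices.* Define
$$\psi(x)=4\sigma\big(C(x-\sigma(x))\big),\qquad \phi(x)=\sigma(Cx),\qquad \chi(x)=2\sigma\big(C(x+x^+)\big).$$
Each coordinate of $\xi\in\mathbb R^k$ is the average of $I$ independent fair signs, divided by $16C$. In the mean-field game, $\xi=0$. Set
$$r=\phi(X+\hat X-A_t^+Y),\qquad \hat r=\chi(\hat X-A_t^-Y+\xi).$$
A *normalized price* is the LMP multiplied by $c_1$ for a buying fleet and by $\beta d_1$ for a selling fleet. Our targets are as follows.

| Fleets | Normalized price |
|---|---|
| Buying, main | $\Pi+\psi(X)+r$ |
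| Buying, auxiliary | $\Pi+r+\hat r$ |
| Selling, main | $\Pi+\beta\big((A_t^+)^{\top}r+(A_t^-)^{\top}\hat r\big)$ |
| Selling, auxiliary | $\Pi$ |

The steep functions $\phi$ and $\chi$ tie current purchases to the previous period's purchases, and $\psi$ clips the result. The kink of $\chi$ turns mean-zero noise into a bias of order $I^{-1/2}$.

**Lemma 3 (Networks).** (a) Some meshed market with deterministic weather satisfies Assumption 1 and has these prices, up to a remainder that is linear in the bid deviations and $\xi$, with operator norm at most $K/C^2$. For rational data it can be constructed in polynomial time.

(b) Suppose that $k=1$, $A_t\in\{\lambda,-\lambda\}$ and $\lambda c_1/d_1$ is rational. Then some star market with random weather satisfies Assumption 1 and splits each fleet symmetrically among several leaves. Its weather-averaged prices have the form in (a) whenever the leaves of each fleet bid equally.

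In both markets, the weather-averaged normalized prices lie within $6$ of $\Pi$ for all bids.

Let the even group start empty and the odd auxiliary fleets start at $1/4$, and put $\hat X_{-1}=0$. Given $X_{-1}\in[-1,1]^k$, let the odd main fleets start at the levels $u$ that solve $C(c(u)-c(1/4))/c_1=X_{-1}$.

**Lemma 4 (Simulation).** Let $\varepsilon\in(0,1)$ and $C\ge K/\varepsilon$. In either market there is $s=\Theta(I^{-1/2})$ such that, for large $I$, every Markov–Nash equilibrium has the following form. Almost surely, the buying deviations are within $O(1/I)$ of deterministic vectors $X_t,\hat X_t$, and each purchase is sold in full in the next period. Moreover,
$$z_t:=\max(\|X_t\|,\|\hat X_t\|)\le Z:=3\lambda+1,$$
and for all $t\ge0$,
$$\max\Big\{\|X_t-\sigma(A_tX_{t-1}+s\mathbf 1)\|,\ \|\hat X_t-A_t^-X_{t-1}+s\mathbf 1\|\Big\}\le\varepsilon(z_{t-1}+s).\tag{1}$$
The reference schedule is an MFE. Every MFE has the form above exactly, with $H$-periodic deviations and $s=0$.

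The proofs are in Appendices A.4 and A.5. The error in (1) shrinks with the current deviation. This lets us follow a perturbation all the way from size $I^{-1/2}$ to size one.

## 7 Conclusion and Future Research

Under Assumption 1, an MFE forecasts a finite market started from it for about $\log I/\log(1/\beta)$ periods, and in the worst case no longer. Long-run conclusions require more than convex costs and a unique MFE. Absence of congestion is enough, as is a radial network with deterministic weather.

In our examples the gap is independent of $I$, but it can be small relative to installed storage. It would be useful to bound this gap for realistic supply curves. Another question is how the horizon changes when agents condition on past LMPs.

## Appendix A. Proofs

### A.1 Proof of Lemma 1: comparison of schedules

(a) If $v'_+(a_t)<0$, then $a_t<-1/2$. Hence $e_{t+1}<1/2$, so $a_{t+1}>-1/2$ and $v'_-(a_{t+1})>0$. Raising $e_{t+1}$ slightly lowers the cost in both periods, a contradiction.

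Now suppose $e_{t+1},\ldots,e_{t+W}>0$. For $j\in\{t,t+1\}$, it is feasible to lower $a_j$ and raise $a_{t+W}$ by the same small amount. Optimality gives
$$v'_-(a_j)\le\beta^{W-1}p_{\max}v'(1)/p_{\min}.$$
For large $W$ this is below $v'(-1/2)=\alpha_0-\alpha_d$. Then $a_t+a_{t+1}<-1$, which is impossible.

(b) Assume $a_t>a_t'$. We choose a period $j$ with $a_j<a_j'$.

If $e_{t+1}>e'_{t+1}$, take the first such $j>t$. It exists because $e$ later vanishes, and $e>e'$ at times $t+1,\ldots,j$. Otherwise $e_t<e_t'$, and we take the last such $j<t$. It exists and satisfies $j\ge t-W$, by (a) for $e'$ or by $e_0=e'_0$. In this case $e<e'$ at times $j+1,\ldots,t$.

In both cases each schedule can be moved slightly toward the other between $t$ and $j$. Their optimality and the convexity of $v$ give
$$v'_-(a_t)\le\beta^{j-t}\frac{p_j}{p_t}v'_+(a_j)\le\beta^{j-t}\frac{p_j}{p_t}v'_-(a_j')\le Q\,v'_+(a_t'),\qquad Q=\frac{p_j/p_j'}{p_t/p_t'} .$$
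Thus $\mu(a_t-a_t')\le(Q-1)v'_+(a_t')$. Since $Q$ is bounded and $0\le v'_+(a_t')\le v'(1)$, the claim follows. ∎

### A.2 Proof of Lemma 2: finite agents as price takers

The laws on $[0,1]^{\mathbb N}$ with a given initial marginal form a compact convex set. Expected payments are continuous in these laws and affine in each. The fixed point theorem of Glicksberg (1952) therefore gives an equilibrium in path laws.

Payments depend only on each agent's laws of $(e_t,a_t)$, which a Markov policy can reproduce. Hence Markov–Nash equilibria exist. For the same reason, in any such equilibrium almost every realized schedule is a best response among all schedules with its initial state.

Given the weather, $B_t$ is a sum of independent terms of size $O(1/I)$. The Lipschitz bound on $P$ then gives $\|p_t-\bar P_t(b_t)\|=O(I^{-1/2})$.

Let $f_t(y)$ be an agent's expected payment per unit of capacity in period $t$ when it draws $y=v(a)$. Its price is $O(1/I)$-Lipschitz in $y$, and its net load is bounded. So $f_t(y)-p_{n,t}y$ is $\eta$-Lipschitz for some $\eta=O(1/I)$. For a best response $a^\circ$ and any feasible $a$,
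$$0\le\sum_t\beta^t\big[f_t(v(a_t))-f_t(v(a_t^\circ))\big]\le\max_{|\tilde p_t-p_{n,t}|\le\eta}\ \sum_t\beta^t\tilde p_t\big[v(a_t)-v(a_t^\circ)\big].$$
For large $I$ all these $\tilde p_t$ are positive. The last sum is then convex in $a$, affine in $\tilde p$, and continuous on compact convex sets in the product topology. The minimax theorem (Sion 1958) gives one $\tilde p$ for which it is nonnegative for every $a$. ∎

### A.3 Proof of Proposition 1: tracking

Since $\Delta_t$ is bounded, we may take $I$ large. Couple each agent's schedule $a_i$ with the MFE schedule $a_i^*$ from the same initial state. Adding their two optimality inequalities and using strong convexity gives
$$\frac{\mu p_{\min}}2\sum_t\beta^t(a_{i,t}-a_{i,t}^*)^2\le\sum_t\beta^t(p_{n,t}^*-\tilde p_{i,t})\big(v(a_{i,t})-v(a_{i,t}^*)\big).$$
By Lemma 2, $\tilde p_{i,t}=\bar P_t(b_t)_n+O(I^{-1/2})$. Let
$$S=\sum_i\frac{C_{\theta(i)}}I\,\mathbb E\sum_t\beta^t(a_{i,t}-a_{i,t}^*)^2 .$$
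Summing over agents and applying Cauchy–Schwarz yields
$$\frac{\mu p_{\min}}2S\le-\sum_t\beta^t\big\langle\bar P_t(b_t)-\bar P_t(b_t^*),\,b_t-b_t^*\big\rangle+O(I^{-1/2})\sqrt S .$$
The inner products are nonnegative by monotonicity, so $S=O(1/I)$. Hence $\|b_t-b_t^*\|=O(\beta^{-t/2}I^{-1/2})$. Lemma 2 and Lipschitz continuity give the same bound for prices. ∎

### A.4 Proof of Lemma 3: the networks

Let $\delta B$ be the vector of fleet bid deviations. In each hour, the target LMP vector has the form
$$p^0+\sum_jw_j\,f_j(w_j^{\top}\delta B+\xi_j).\tag{2}$$
The entries of $p^0$ are $\Pi/c_1$ or $\Pi/(\beta d_1)$. There are $3k$ terms, with $f_j\in\{\psi,\phi,\chi\}$ and noise only in the $\chi$ terms. The weights are **nonnegative**: their nonzero entries are $1/c_1$ or entries of $A_t^\pm/d_1$. Their sum over one term is at most $K$, and so is their sum at one fleet over all terms of the day.

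*Supply curves.* Take any continuous, strictly increasing, piecewise linear marginal cost curve through the origin. Subtract from its inverse a linear function with a smaller positive slope. On a bounded range, the rest is a finite sum of ramps, and each ramp is the supply of a capacity-limited quadratic generator. The linear part is the supply of a generator that is strictly between its bounds at every positive output.

We put that generator at the bus in question and the others on leaves with ample line capacity. Thus any positive curve of this kind on a compact range of positive outputs is available, after extension to the origin.

*(a) The meshed network.* Give each fleet a bus whose generator is too expensive to run. Create a supplier bus for each term $j$ of each hour, and a private supplier bus for each fleet.

Choose a constant $\tau\in(0,1]$ with $\tau\sum_jw_{jn}\le1/2$ for every fleet $n$. Join fleet $n$ to supplier $j$ with susceptance $y_{jn}=\tau w_{jn}$ whenever this is positive. Join it to its private supplier so that its susceptances sum to one. All these lines have ample capacity.

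Join every supplier to a hub by a line of capacity $1$ and common susceptance $y_0$. The hub generator has ample capacity, and its marginal cost is $1/2$ when it fills all these lines.

Consider the dispatch in which the hub fills these lines. All suppliers then have the same voltage angle, so fleet $n$ draws the fraction $y_{jn}$ of its bid from supplier $j$. Give the supplier of term $j$ the marginal cost
$$\frac{5+f_j((g-g_j)/\tau)}{\tau}+\frac g{C^2}.$$
In that term's hour, choose the local load so that the output at the reference bids is $g_j+\tau\xi_j$. The noise comes from local consumers. In other hours, use a smaller load that keeps the output below $g_j-2\tau$ for all bids, where $f_j$ is constant. All outputs can be kept in $[1,KC]$, so these marginal costs lie in $[1,K]$, with $K$ independent of $\Pi$.

Give each private supplier the marginal cost $g/C^2$. Set each supplier's price $p_j$ equal to its marginal cost, and set $p_n=\sum_jy_{jn}p_j$, including the private supplier in the sum. Choose the private suppliers' hourly loads so that $p_n=p_n^0$ at the reference bids with $\xi=0$. For large $\Pi$ and $C$, their prices are at least $1$ for all bids.

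These prices satisfy the optimality conditions of dispatch, written in voltage angles. At a fleet bus, the condition is the averaging formula for $p_n$. At a supplier, it requires the multiplier of the hub line, which is proportional to
$$y_0(p_j-\tfrac12)+\sum_ny_{jn}(p_j-p_n),$$
to be nonnegative. This holds for large $y_0$. The hub's condition follows by summing the others. The fleet prices are therefore (2) plus the linear remainder from the terms $g/C^2$.

For LICQ, the active generator bounds involve distinct variables. It suffices to show that the balance and hub-line constraints are independent on the hub generator together with one interior generator per supplier. This system is square. A balanced injection at these buses that changes no hub flow changes all their angles equally. Every other angle is an average of its neighbors, so all angles change equally and the injection is zero.

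The network has $O(kH)$ buses, and all its data are obtained by rational arithmetic.

*(b) The star.* Choose $\tau>0$ and an integer $J$ so that every $\tau w_{jn}$ is a multiple of $1/J$ and is at most $1/2$. This is possible because $\lambda c_1/d_1$ is rational. Split each fleet equally among $J$ leaves, and add a leaf whose consumers produce the noise $\tau\xi$. Line capacities exceed all these bids and are at most $KC$. Each of these leaves has a generator with marginal cost $\Pi_0+g/C^2$.

In each hour, the weather picks one of the three terms $j$ uniformly. For each fleet $n$ it then *opens* a uniformly random set of $J\tau w_{jn}$ leaves. It opens the noise leaf exactly when $f_j=\chi$. Open leaves receive no additional load. Closed leaves receive enough load to congest their lines and make their own generators marginal.

The hub's marginal cost curve has three successive stretches of the form
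$$\text{constant}+\frac3\tau f_j\Big(\frac{g-g_j}{\tau}\Big)+\frac g{C^2},$$
each long enough to cover all bids. The weather-dependent hub load puts the reference output at $g_j$. Hub prices can be kept in $[1,K]$, independently of $\Pi$. Take $\Pi_0>K$, so that open leaves do not generate and pay the hub price.

Each fleet leaf is closed with probability at least $1/2$. For large $\Pi$, we can therefore set its hourly load when closed so that its average price at the reference bids, with $\xi=0$, is $p_n^0$.

If the leaves of each fleet bid equally, the hub output deviates by $\tau(w_j^{\top}\delta B+\xi_j)$. The probability that term $j$ is picked and a given leaf of fleet $n$ is open is $\tau w_{jn}/3$. Averaging gives (2) with the stated remainder. LICQ holds because the hub and every closed leaf have an interior generator.

In both networks and for arbitrary bids, the nonlinear terms contribute at most $5$ to an averaged normalized price, since $\beta\lambda<1$. The remainder contributes at most $K/C$. This gives the bound $6$. ∎

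### A.5 Proof of Lemma 4: simulation

*Step 1: the form of the schedules.* Suppose a fleet's normalized buying price is $\Pi+f$ and its next normalized selling price is $\Pi+g$, with $|f|,|g|\le7$. Consider the equation
$$(\Pi+f)\,c'(u)/c_1=(\Pi+g)\,d'(u)/d_1.\tag{3}$$
The ratio $c'/d'$ has a positive derivative on $[1/8,3/8]$. For large $\Pi$, equation (3) thus has a unique solution there. The solution is Lipschitz, decreasing in $f$ and increasing in $g$, and it tends uniformly to $1/4$ as $\Pi\to\infty$.

We claim that a price taker charges this amount in every buying period and empties in every selling period. Along that schedule, put $\ell_t=\beta^tp_tv'(a_t)$. For $t\ge1$, equation (3) gives $\ell_{t-1}=\ell_t$ when $e_t>0$. When $e_t=0$, the ratio $\ell_{t-1}/\ell_t$ is close to $\beta^{-2}$, so it exceeds one. For large $C$ this includes the odd group's initial sale. By convexity, the additional cost of any other schedule is at least
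$$\sum_{t\ge1}(\ell_{t-1}-\ell_t)(e'_t-e_t)\ge0,$$
which proves the claim.

Now define $u_t$ by (3) at the expected equilibrium prices. By Lemma 2, each agent almost surely charges $u_t+O(1/I)$ and then empties.

In the star, this defines one $u_t$ per leaf. As functions of deterministic bids, expected prices are the gradient of a convex function that is symmetric in the leaves of each fleet. A leaf with a larger bid therefore has a weakly larger price. So a leaf with a larger $u_t$ buys at a weakly higher price and sells at a weakly lower one, up to $O(1/I)$. By the monotonicity in (3), the values of $u_t$ within a fleet differ by $O(1/I)$. We use any one of them, and the price table then holds with an additional error $O(1/I)$.

For main fleets define
$$X_t=C\,\frac{c(u_t)-c(1/4)}{c_1},\qquad Y_t=C\,\frac{d(u_t)-d(1/4)}{d_1},$$
and define $\hat X_t$ likewise. In each coordinate, Taylor's theorem and (3) give
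$$|Y_t-X_t|\le KX_t^2/C,\qquad f-g=-\rho X_t\ \text{ with }\ 0\le\rho\le K/C.\tag{4}$$
The same holds for auxiliary fleets.

*Step 2: bounded deviations.* Put
$$r_t=\phi(X_t+\hat X_t-A_t^+Y_{t-1}),\qquad\hat r_t=\mathbb E\,\chi(\hat X_t-A_t^-Y_{t-1}+\xi).$$
The price table and (4) yield
$$\psi(X_t)+r_t-\beta\big((A_{t+1}^+)^{\top}r_{t+1}+(A_{t+1}^-)^{\top}\hat r_{t+1}\big)=E_t,\qquad r_t+\hat r_t=\hat E_t.\tag{5}$$
Each coordinate of $E_t$ is $-\rho X_t$, plus the expected remainders of periods $t$ and $t+1$, plus $O(1/I)$. The same holds for $\hat E_t$ with $\hat X_t$. For large $C$ and $I$, the terms other than $-\rho X_t$ or $-\rho\hat X_t$ total less than $1/2$ in absolute value.

If a coordinate of $X_t$ exceeded $2$, the left side of the first equation would be at least $4-1-2=1$, while the right side would be below $1/2$. Negative values are treated in the same way. Hence $\|X_t\|\le2$ and $\|Y_t\|\le3$.

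If a coordinate of $\hat X_t$ exceeded $Z$, that coordinate of $\hat r_t$ would equal $2$, contradicting the second equation. Negative values are again similar, so $z_t\le Z$. It follows that $\|Y_t-X_t\|\le Kz_t/C$ and
$$\|E_t\|,\ \|\hat E_t\|\le\frac KC(z_{t-1}+z_t+z_{t+1})+O(1/I).$$

Let $m_t=\max(\|r_t\|,\|\hat r_t\|)$ and $\gamma_t=\psi(X_t)+r_t$. Since $\beta\lambda<1$, for large $C$ and $I$ we have
$$m_t\le1+\|\hat E_t\|\le\tfrac32,\qquad\|\gamma_t\|\le\beta\lambda m_{t+1}+\|E_t\|<1 .$$

*Step 3: inverting the steep functions.* We work in one coordinate. If $|\mathbb E\chi(x+\xi)|\le3/2$, then $Cx\in[-13/16,7/16]$. On this interval
$$\mathbb E\chi(x+\xi)=2C\big(x+\mathbb E(x+\xi)^+\big),$$
which has slope at least $2C$. Its zero is $-s$, where $s=\mathbb E(\xi-s)^+$. Thus $\frac12\mathbb E\xi^+\le s\le\mathbb E\xi^+$, and $s=\Theta(I^{-1/2})$ by Khintchine's inequality. We obtain
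$$\|\hat X_t-A_t^-Y_{t-1}+s\mathbf 1\|\le m_t/C .$$

Next let $x,w,r,\gamma$ be corresponding coordinates of $X_t$, $A_t^+Y_{t-1}-\hat X_t$, $r_t$ and $\gamma_t$.

- If $|x|\le1$, then $r=\gamma\in(-1,1)$, so $|x-\sigma(w)|\le|x-w|=|r|/C$.
- If $x>1$, then $\psi(x)=\gamma-r<2$ gives $x<1+1/C$. Also $r<\gamma<1$ gives $w>1-1/C$. Hence $|x-\sigma(w)|\le2|x|/C$. The case $x<-1$ is symmetric.

In all cases $|r|\le|\gamma|+|x|$. Writing $D_t$ for the left side of (1), we conclude that
$$D_t\le\frac KC(m_t+z_t+z_{t-1}),\tag{6}$$
$$m_t\le\beta\lambda m_{t+1}+K(z_{t-1}+z_t+z_{t+1})+O(1/I).\tag{7}$$

*Step 4: eliminating the future.* Let $\nu=\lambda\sqrt\beta<1$. Fix $t\ge0$ and define the finite quantities
$$S=\sup_{i\ge0}\beta^{i/2}z_{t-1+i},\qquad M=\sup_{i\ge0}\beta^{i/2}m_{t+i}.$$
Inequality (7) gives $M\le\nu M+KS+O(1/I)$. Hence $M\le K(S+s)$ for large $I$.

For every $j\ge0$ we have $z_j\le\lambda z_{j-1}+s+D_j$. Together with (6), this gives
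$$S\le\max\big\{z_{t-1},\ (\nu+K/C)S+Ks\big\}.$$
For large $C$ it follows that $S\le z_{t-1}+Ks$. Substituting into (6) gives $D_t\le(K/C)(z_{t-1}+s)$, which proves (1).

*Step 5: mean-field equilibria.* At the reference bids we have $f=g=0$, so the reference schedule is an MFE.

In any MFE, prices lie in the band of Lemma 3. Apply Lemma 1(b) with equal prices, in both directions. Every optimal schedule then has the actions of Step 1 from time $W$ on. By Lemma 1(a), the states agree as well. Since the state distributions are periodic, they are concentrated on the periodic schedule of Step 1. The preceding arguments now apply with $\xi=0$, $s=0$ and no $O(1/I)$ terms. ∎

### A.6 Proof of Proposition 2: permanent departure

Choose $1<\lambda'<\lambda<\beta^{-1/2}$ so that $2(1+\delta)\log\lambda'>\log(1/\beta)$ and $\lambda c_1/d_1$ is rational. Take $k=1$, with $A_t=-\lambda$ when $H$ divides $t$ and $A_t=\lambda$ otherwise. Use either network of Lemma 3. We take $\varepsilon$ small, independently of $I$.

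*Uniqueness.* In an MFE, let $\bar X=\max_t|X_t|$ and $\bar z=\max_tz_t$. By (1), $\bar z\le\lambda\bar X+\varepsilon\bar z$, so $\bar z\le2\lambda\bar X$.

Choose $t$ with $|X_t|=\bar X$. One day of the error-free recursion reverses the sign of $X_t$, and the accumulated error is at most $H\lambda^H\varepsilon\bar z$. Since $X_{t+H}=X_t$,
$$\bar X\le2H\lambda^{H+1}\varepsilon\bar X .$$
For small $\varepsilon$ this forces $\bar X=\bar z=0$. The MFE is therefore the reference schedule.

*The initial perturbation.* Starting from the MFE means $X_{-1}=0$. Consider the linear recursion
$$x_t=A_tx_{t-1}+1,\qquad\hat x_t=A_t^-x_{t-1}-1,\qquad x_{-1}=0 .$$
Its daily map is $x\mapsto-\lambda^Hx+1+\lambda+\cdots+\lambda^{H-1}$. This map is expanding and does not fix zero, so the orbit is unbounded. Also $\hat x_t\in\{-1,-x_t\}$.

Fix $R\ge\max\{1,2/(\lambda-\lambda')\}$ and a time $t_0$ with $|x_{t_0}|\ge R+1$. For large $I$, no clipping occurs in (1) up to $t_0$. For small $\varepsilon$, the pair $(X_{t_0},\hat X_{t_0})/s$ is then within $1/2$ of $(x_{t_0},\hat x_{t_0})$. Hence, at $t=t_0$,
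$$|X_t|\ge Rs,\qquad z_t\le2Z|X_t|.\tag{8}$$

*Growth and persistence.* Take $\varepsilon(2Z+1)\le\frac12\min(1,\lambda-\lambda')$, and take $I$ large enough that $Rs\le1/2$. Suppose (8) holds at $t$.

- If $|A_{t+1}X_t+s|\ge1$, the error in (1) is at most $\varepsilon(Z+1)\le1/2$. So $|X_{t+1}|\ge1/2$, while $z_{t+1}\le Z$.
- Otherwise no clipping occurs, and $s$ plus the error is at most $(\lambda-\lambda')|X_t|$. So $|X_{t+1}|\ge\lambda'|X_t|$ and $z_{t+1}\le2\lambda|X_t|$.

In both cases (8) holds at $t+1$, and $X_{t+1}$ has the sign of $A_{t+1}X_t$. By induction,
$$|X_t|\ge\min\{1/2,\ (\lambda')^{t-t_0}s\}\qquad(t\ge t_0).$$
Thus $|X_t|\ge1/2$ for all $t\ge\log I/(2\log\lambda')+O(1)$. For large $I$, this includes all $t\ge(1+\delta)T_I$. At those times the buying main fleet's expected bid differs from its MFE bid by at least $c_1/2-O(1/I)$. The fleet occupies a fixed number of buses, which gives $\underline\Delta$. ∎

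### A.7 Proof of Proposition 3: hardness

The following problem is PSPACE-complete: given a circuit $G:\{0,1\}^q\to\{0,1\}^q$ and an input $w$, does some iterate of $w$ have first bit $1\,$? Indeed, $G$ can be the step function of a space-bounded machine. By storing each bit together with its negation and padding, we may assume that $G$ consists of layers of $q$ two-input NOR gates.

*Gates.* Define
$$\vartheta(y)=\sigma\big(20\sigma(y/2)-8\sigma(5y/4)\big).$$
This function is odd and nondecreasing. It vanishes on $[-0.8,0.8]$ and equals $1$ on $[0.9,\infty)$.

Add a control coordinate $x_0$. Implement the NOR of $x_i$ and $x_j$ as $\vartheta(x_0-(x_i+x_j)/4)$. Update the control to $\vartheta(x_0-x_1/4)$ in the first layer and to $\vartheta(x_0)$ in the others.

Each layer is a composition of two maps $x\mapsto\sigma(Ux)$, where the absolute row and column sums of $U$ are at most a constant times $q$. Fix a rational $\lambda\in(1,\beta^{-1/2})$. Let $\ell$ be the least positive multiple of $H$ such that $\lambda^\ell$ bounds these sums. Since $\sigma(\lambda\sigma(y))=\sigma(\lambda y)$, each map factors into $x\mapsto\sigma(\lambda^{1-\ell}Ux)$ followed by $\ell-1$ copies of $x\mapsto\sigma(\lambda x)$.

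*The ring.* Arrange all these steps in a ring, with one block of coordinates for each, and negate the last step. This defines a single matrix $A$ with absolute row and column sums at most $\lambda$. Set $A_t=A$. Let $X_{-1}$ contain $(1,w)$ in the first block and zeros elsewhere. We call the content of a block, followed around the ring, a *packet*.

Put $\Lambda=2\ell\lambda^{2\ell}$ and $\varepsilon=1/(200\Lambda^2Z)$. Both $\Lambda$ and $1/\varepsilon$ are polynomial in $q$, so Lemma 3(a) produces the market in polynomial time.

By (1), a packet accumulates error at most $\Lambda(\varepsilon\bar z+2s)$ within a layer, where $\bar z$ bounds $z_t$ during the passage. For large $I$ this is at most $0.01$. In particular, coordinates at layer entrances have absolute value at most $1.01$. Apart from the sign change at the end of the ring, the gates then have three properties.

(a) A packet entering within $0.01$ of $\pm(1,x)$, with $x$ Boolean, leaves within $0.01$ of the correct output with the same sign. Its control is within $0.01$ of zero exactly when this is the first layer and $x_1=1$.

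(b) A packet entering with $|x_0|\le1/4$ has error-free output zero. It therefore enters every later layer with $|x_0|\le1/4$. We call such a packet *inactive*.

(c) If $x_0\ge-1/4$, the error-free new control is nonnegative. If $x_0\le1/4$, it is nonpositive.

*Inactive packets decay.* Suppose all packets are eventually inactive. Let $\bar z=\limsup_tz_t$ and $\eta=\varepsilon\bar z+2s$. Asymptotically, packets have norm at most $\Lambda\eta$ at layer entrances and at most $2\Lambda^2\eta$ elsewhere. Including the auxiliary coordinates through (1), we obtain
$$\bar z\le3\lambda\Lambda^2(\varepsilon\bar z+2s),\qquad\text{so}\qquad\bar z\le12\lambda\Lambda^2s.\tag{9}$$

*Uniqueness.* The length of the ring is a multiple of $H$, so in an MFE each packet returns to its value after one lap. Consider its control at a layer entrance. By (c) and the single sign change, $x_0\ge-1/4$ implies $x_0\le0.01$, and $x_0\le1/4$ implies $x_0\ge-0.01$. Every packet is therefore inactive. Inequality (9) with $s=0$ shows that the MFE is the reference schedule.

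*The two cases.* Packets that start at zero are inactive from their first layer entrance. By (a), the remaining packet computes the iterates of $G$, changing sign after each lap.

If some iterate has first bit $1$, this packet becomes inactive too. Then (9) and Lemma 2 give $\limsup_t\Delta_t=O(I^{-1/2})$. Otherwise its control has absolute value at least $0.99$ at every layer entrance, and $\limsup_t\Delta_t\ge c_1/2$ for large $I$. ∎

### A.8 Proof of Proposition 4: uniform convergence

Take $I$ large. Put $\eta=I^{-1/2}$, $\pi_t=\bar P_t(b_t)$ and $\rho_{n,t}=\log(\pi_{n,t}/p_{n,t}^*)$.

For a start from the MFE, let $M=\sup_t\max_n\rho_{n,t}$, and couple each agent with the MFE schedule from its own initial state. For a general start, let $M=\limsup_t\max_n\rho_{n,t}$, and couple each agent with a schedule drawn from the MFE. We show that $M\le O(\eta)$, so assume $M>\eta$.

Choose $t$ such that $\max_n\rho_{n,t}\ge M-\eta$ and $\rho_{n,j}\le M+\eta$ for all $n$ and all $j\ge\max(0,t-W)$. For a general start, also require $t\ge W$. Let $\mathcal S$ be the set of buses that maximize $\rho_{n,t}$.

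By Lemmas 2 and 1(b), every battery in $\mathcal S$ has $a_t-a_t^*\le O(\eta)$. By Lemma 1(a), both actions lie where $v$ is nondecreasing. Hence
$$\sum_{n\in\mathcal S}(b_{n,t}-b_{n,t}^*)\le O(\eta).\tag{10}$$

In case (i), $\mathcal S$ contains all buses. The common expected price is a nondecreasing Lipschitz function of total battery demand, so (10) gives $M\le O(\eta)$.

In case (ii), $\pi_t$ and $p_t^*$ are the prices of two deterministic dispatches. We drop the index $t$. On a tree, prices differ across a line only if that line is full toward the more expensive end.

Consider a line joining $n\in\mathcal S$ to $n'\notin\mathcal S$. Since $\pi_n/\pi_{n'}>p_n^*/p_{n'}^*$, either $\pi_n>\pi_{n'}$ or $p_n^*<p_{n'}^*$. In both cases the import into $\mathcal S$ on this line is at least its MFE value. Every generator in $\mathcal S$ faces a higher price than in the MFE, so its output is also at least its MFE value. These nonnegative increments sum to the left side of (10), and each is therefore $O(\eta)$.

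Suppose a boundary line were slack in the MFE. Then $p_n^*=p_{n'}^*$, so $\pi_n>\pi_{n'}$ and the line is now full. Its increment would be bounded below by a positive constant, because there are only $H$ MFE dispatches. This is impossible for large $I$.

Thus all boundary lines bind in the MFE. Some generator in $\mathcal S$ must then be interior in the MFE. Otherwise, conservation of power on $\mathcal S$ would give a linear dependence among the active generator, line and balance constraints, contrary to LICQ. This generator's increment is at least the smaller of its fixed spare capacity and $(\pi_n-p_n^*)/\Gamma_n''$. Hence $\pi_n-p_n^*=O(\eta)$, and $M\le O(\eta)$.

Exchanging the roles of the two price sequences gives the same bound for $-\rho$. Lemma 1(b), applied in both directions, now bounds $|a_t-a_t^*|$ by $O(\eta)$. This holds for all $t$ when the game starts from the MFE, and for all sufficiently large $t$ otherwise. Together with Lemma 2, this bounds $\Delta_t$ as claimed. ∎
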